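# Wide Neural Networks with Bottlenecks Approach Deep Gaussian Processes at Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When some hidden layers of a Bayesian neural network stay narrow and the others grow, the network converges in distribution to a deep Gaussian process (Agrawal, Papamarkou and Hinkle, 2020). We show that on finite input sets this convergence holds in total variation for every measurable nonlinearity of polynomial growth, and we determine its speed for networks with biases. For ReLU networks with wide layers on both sides of each bottleneck, the distance has exact order $1/H$ in the width $H$ of the wide layers, whatever the number and widths of the bottlenecks. For general nonlinearities there is a threshold. With $T$ inputs, linear bottlenecks of width at least $B$, and a nonlinearity of Hölder order $\alpha<T-1$, the worst-case exponent of convergence is exactly $\min\{1,\,B/(2(T-1-\alpha))\}$. We also find the exact exponent for a single bottleneck that follows a wide layer. No non-degeneracy of the kernels and no added noise are assumed.

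## 1 Introduction

Gaussian process (GP) limits are among the main tools for understanding the prior of a Bayesian neural network (BNN). If every hidden layer is wide, the network is close to a neural network Gaussian process (NNGP), and the error of this approximation is well understood. Autoencoders and embedding layers, however, are narrow by design. Agrawal et al. (2020) proved that if such "bottlenecks" keep their width while the remaining layers grow, the limit is a composition of NNGPs, called a bottleneck NNGP. Their theorem asserts convergence in distribution and gives no rate.

The sharp bounds for networks without bottlenecks do not supply one. They require an invertible kernel matrix, and their constants depend on its smallest eigenvalue. After a bottleneck, the inputs of the next wide layer are random points in a space of low dimension. These points come arbitrarily close together with positive probability, and they can coincide if the bottleneck has a ReLU activation. One must therefore weigh the probability of a near-collision against the error it causes.

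In this paper, we carry out that comparison. For ReLU and the other usual piecewise smooth nonlinearities, we prove a total variation bound of order $1/H$. It holds through any number of bottlenecks placed between wide layers, even if each bottleneck is a single neuron. For ReLU we prove a matching lower bound.

We also show that this rate fails under the hypotheses of Agrawal et al. alone. The worst-case exponent is then an explicit function of the bottleneck width, the number of inputs and the regularity of the nonlinearity. For example, a single linear bottleneck between wide layers gives the rate $1/H$ for every measurable nonlinearity of polynomial growth if its width is at least three. At width one the exponent can drop to $1/2$, and no further.

## 2 Preliminaries

We first discuss earlier work, and then fix notation and recall the theorem to be improved.

### 2.1 Deep Gaussian processes

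Damianou and Lawrence (2013) introduced compositions of GPs as a model under the name deep Gaussian process (DGP). Agrawal et al. (2020) obtained DGPs as limits of BNNs. Their proof shows that each part of the network between two bottlenecks converges uniformly on compact sets of inputs. We follow their division of the network into these parts, called components. We know of no earlier convergence rate for their theorem.

### 2.2 Wide neural networks as GPs

The GP limit is due to Neal (1996) for one hidden layer, and to Lee et al. (2018) and Matthews et al. (2018) for several. Basteri and Trevisan (2024) proved a Wasserstein bound of order $H^{-1/2}$ for Lipschitz nonlinearities. It needs no invertibility and so lends itself to use on each component, but it gives neither total variation nor the order $1/H$. Agazzi et al. (2026) extended it to tensor programs in which all internal widths grow.

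The order $1/H$ was obtained by Favaro et al. (2025) in total variation for one input, and by Trevisan (2023) in Wasserstein distance for several. The closest result to ours is that of Celli and Peccati (2025), who proved the order $1/H$ in total variation for several inputs. Celli (2026) added Edgeworth corrections of every order. These sharp results assume non-degenerate limiting kernels and have no bottlenecks.

We take one idea from these works, which is related to the kernel estimates of Hanin (2024). The output is conditionally Gaussian, so only the bias and the mean square of the error in its covariance contribute to the distance.

### 2.3 The bottleneck NNGP limit

A *component* with $\ell\ge0$ hidden layers of widths $H_1,\dots,H_\ell$ is the random map $f^{(\ell+1)}$ defined by

$$f^{(1)}(x)=b^{(1)}+W^{(1)}x,\qquad f^{(\mu+1)}(x)=b^{(\mu+1)}+W^{(\mu+1)}\phi\big(f^{(\mu)}(x)\big).$$

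The nonlinearity $\phi$ acts coordinatewise, and all parameters are independent. The biases are $\mathcal N(0,v_b)$ with $v_b\ge0$. The entries of $W^{(\mu)}$ are $\mathcal N(0,v_w/H_{\mu-1})$, with $v_w>0$ and $H_0=1$.

For a batch of inputs $z=(z_1,\dots,z_T)$, define $T\times T$ matrices by $K^{(1)}_{st}(z)=v_b+v_w\,z_s\cdot z_t$ and

$$K^{(\mu+1)}=\Psi(K^{(\mu)}),\qquad \Psi(K)=v_b\mathbf 1\mathbf 1^\top+v_w\,\mathrm E_{h\sim\mathcal N(0,K)}\big[\phi(h)\phi(h)^\top\big]. \tag{1}$$

On the batch $z$, the NNGP of the component has independent output coordinates, each with law $\mathcal N(0,K^{(\ell+1)}(z))$.

A *bottleneck BNN* consists of independent components $F^{(d)}:\mathbb R^{B_{d-1}}\to\mathbb R^{B_d}$, $d=1,\dots,D$, with $B_0=M$ and $B_D=L$. Component $d$ has $D_d$ hidden layers, of widths $H^{(d)}_\mu$, which we call the wide layers. Given inputs $x_1,\dots,x_T\in\mathbb R^M$, put

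$$Z^{(0)}_t=x_t,\qquad Y^{(d)}_t=F^{(d)}\big(Z^{(d-1)}_t\big),\qquad Z^{(d)}_t=\psi\big(Y^{(d)}_t\big). \tag{2}$$

The output is $Y^{(D)}$. The bottleneck activation $\psi$ acts coordinatewise and may differ between bottlenecks. The bottlenecks are *linear* if $\psi$ is the identity. The *bottleneck NNGP* is the Markov chain (2) with every component replaced by its NNGP.

**Theorem 1 (Bottleneck NNGP theorem, Agrawal et al., 2020).** *Let $\phi$ be continuous with at most linear growth. Let the bottlenecks be linear, or let them have activation $\phi/\sqrt{B_d}$. Along any sequence in which all $H^{(d)}_\mu$ increase strictly, the output of the bottleneck BNN on a countable set of inputs converges in distribution to that of the bottleneck NNGP.*

## 3 The quantitative bottleneck NNGP theorem

This section states the upper bounds and their consequence for Bayesian inference.

### 3.1 Statement of main theorem

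Let $\Delta$ be the total variation distance between the laws of $(Y^{(1)},\dots,Y^{(D)})$ under the bottleneck BNN and under the bottleneck NNGP. Thus $\Delta$ controls the output jointly with all the bottleneck layers. Put

$$\eta=\sum_{d=1}^D\sum_{\mu=1}^{D_d}\frac1{H^{(d)}_\mu}.$$

**Definition 2 (Classes of nonlinearities).** The class $\mathcal C^0$ consists of all Borel functions of polynomial growth; continuity is not required. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, the class $\mathcal C^\alpha$ consists of the $k$ times continuously differentiable functions that satisfy, for some $C$,

$$|\phi^{(k)}(x)-\phi^{(k)}(y)|\le C(1+|x|+|y|)^C|x-y|^{\alpha-k}.$$

A function is *piecewise smooth* if it is continuous and finitely many breakpoints cut $\mathbb R$ into closed intervals on each of which it is $C^\infty$, with every derivative of polynomial growth. It is *piecewise linear* if it is moreover affine on each interval.

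**Theorem 3 (Quantitative bottleneck NNGP theorem).** *Let $x_1,\dots,x_T$ be distinct and let $\phi,\psi\in\mathcal C^0$.*

*(a) $\Delta\to0$ as $\eta\to0$.*

*Suppose now that $v_b>0$. The following bounds hold with constants $C$ independent of the widths $H^{(d)}_\mu$.*

*(b) If $\phi$ is piecewise smooth, $\psi$ is piecewise linear and every $D_d\ge1$, then $\Delta\le C\eta$.*

*(c) If $\phi\in\mathcal C^{T-1}$, then $\Delta\le C\eta$.*

*(d) Let $\phi\in\mathcal C^\alpha$ with $0\le\alpha<T-1$, and let the bottlenecks be linear and of width at least $B$. Put*

$$\gamma=\frac{B}{2(T-1-\alpha)}.$$

*Then $\Delta\le C\eta^q$ for every $q\in(0,1]$ with $q<\gamma$. In particular, $\Delta\le C\eta$ if $B>2(T-1-\alpha)$.*

*(e) If in (d) there is a single bottleneck and $D_1\ge1$, then $\gamma$ may be replaced by $(T-1)\gamma$.*

**Remark 4 (Relation to Theorem 1).** Convergence in distribution on a countable index set is equivalent to convergence of the finite marginals. Part (a) therefore contains Theorem 1. It strengthens the mode of convergence, drops continuity, and allows polynomial growth.

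**Remark 5 (Common nonlinearities).** Part (b) covers ReLU, leaky ReLU, hard tanh and ELU with linear or ReLU bottlenecks. This includes the ReLU architecture in the experiments of Agrawal et al. Part (c) covers tanh, the logistic function, erf, softplus, GELU, SiLU and sinusoids, for every $T$ and every $\psi\in\mathcal C^0$. Neither part restricts the number or the widths of the bottlenecks.

**Remark 6 (Layer-dependent variances).** The proof is unchanged if $v_b$ and $v_w$ vary between layers. One then uses the smallest bias variance in Appendix B.1.

The proof is in Appendix B, which opens with an outline. It rests on a bound for a single component, proved in Appendix A.

### 3.2 Likelihoods and posteriors

Hron et al. (2020), Trevisan (2023) and Celli and Peccati (2025) passed from priors to posteriors for networks without bottlenecks. The same step applies here.

**Corollary 7 (Posterior convergence).** *Let $\mathcal L\ge0$ be a bounded measurable likelihood of the outputs, with marginal likelihood $p>0$ under the bottleneck NNGP. Then the marginal likelihood $\hat p$ of the BNN satisfies $|\hat p-p|\le\|\mathcal L\|_\infty\Delta$. If $\hat p>0$, the two posteriors of $(Y^{(1)},\dots,Y^{(D)})$ are within $2\|\mathcal L\|_\infty\Delta/p$ in total variation.*

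*Proof.* For a Borel set $U$, let $\hat p_U$ and $p_U$ be the two prior expectations of $\mathcal L1_U$. They differ by at most $\|\mathcal L\|_\infty\Delta$, and $|\hat p_U/\hat p-p_U/p|\le(|\hat p_U-p_U|+|\hat p-p|)/p$. ∎

Since the inputs may include test points, the rates of Theorem 3 also hold for posterior predictions.

## 4 Narrow bottlenecks can slow convergence

We now show that none of the exponents in Theorem 3 can be increased. All the lower bounds hold for the output alone. The two propositions are proved in Appendix C.

### 4.1 The exact order for ReLU

**Proposition 8 (Lower bound for homogeneous nonlinearities).** *Let $v_b>0$, and let $\phi$ and $\psi$ each be a nonzero function of the form $a_+\max(x,0)+a_-\min(x,0)$. For every architecture and every choice of inputs, $\Delta\ge c_0\eta$ with $c_0>0$ independent of the widths $H^{(d)}_\mu$.*

For ReLU networks as in Theorem 3(b), we therefore have $c_0\eta\le\Delta\le C\eta$. Taking $\phi$ to be the identity shows that no class $\mathcal C^\alpha$ admits an exponent above $1$.

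### 4.2 A threshold in the bottleneck width

**Proposition 9 (Sharpness of the exponents).** *Let $T\ge2$ and $0\le\alpha<T-1$. There are a bounded continuous $\phi\in\mathcal C^\alpha$ and integers $H_k\to\infty$ with the following property. Take $M=1$, $x_t=t$, $v_b=v_w=1$, a single linear bottleneck of width $B$, $D_2=1$ and $L=2(B+T)$. Give every wide layer the width $H_k$.*

*(a) If $D_1=0$, then $\Delta\ge H_k^{-\gamma-o(1)}$.*

*(b) If $D_1=1$ and $B=1$, then $\Delta\ge H_k^{-(T-1)\gamma-o(1)}$.*

Note that $(T-1)\gamma\ge1$ whenever $B\ge2$. Hence, for all $B$, $T$ and $\alpha$, the supremum of the exponents valid throughout Theorem 3(d) is exactly $\min\{1,\gamma\}$. For Theorem 3(e) it is exactly $\min\{1,(T-1)\gamma\}$. The nonlinearity in Proposition 9 satisfies the hypotheses of Theorem 1. Under those hypotheses, with linear bottlenecks and $v_b>0$, the worst-case exponent is thus $\min\{1,B/(2(T-1))\}$.

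**Remark 10 (Networks without biases).** For $v_b=0$ there need not be a polynomial rate. Let $\phi(x)=e^{-1/(x-1)}$ for $x>1$ and $\phi(x)=0$ otherwise. Take one input $x_1=1$, with $v_w=B=L=D_2=1$ and $D_1=0$. The bottleneck value $z$ is standard normal. If $|z|\le(2\log 2H)^{-1/2}$, each hidden preactivation exceeds $1$ with probability at most $1/(2H)$, so the output is exactly zero with probability at least $1/2$. The limit has no atom. Hence $\Delta\ge c_0(\log 2H)^{-1/2}$.

## 5 Conclusion

The bottleneck NNGP approximates a wide bottleneck BNN in total variation. For the usual nonlinearities, narrow layers placed between wide ones do not change the order $1/H$ of the error. For general nonlinearities they can, and Theorem 3 and Propositions 8 and 9 identify the worst-case exponents.

Three questions remain. At and below the threshold, our upper and lower bounds agree only up to factors $H^{o(1)}$. We have not tracked how the constants depend on the depth or on $T$. Finally, the proofs use Gaussian priors throughout.

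## Appendix A. Convergence of a single component

Here we bound the error of one component on a fixed batch, without reference to the eigenvalues of its kernels. For a positive semidefinite $K$ and a symmetric $A$, put

$$\|A\|_K=\inf\{r\ge0:\ -rK\preceq A\preceq rK\}.$$

This is a norm on the symmetric matrices that vanish on $\ker K$, and it is infinite on all others.

**Lemma 11 (Perturbing a Gaussian law).** *Fix $p'\in[1,\infty)$ and a dimension. There are $r_0,C>0$ such that, whenever $\|A\|_K\le r_0$, the law $\mathcal N(0,K+A)$ has a density $1+\lambda_A+\varrho_A$ with respect to $\mathcal N(0,K)$. The map $A\mapsto\lambda_A$ is linear, and in $L^{p'}(\mathcal N(0,K))$,*

$$\|\lambda_A\|_{p'}\le C\|A\|_K,\qquad\|\varrho_A\|_{p'}\le C\|A\|_K^2.$$

*Proof.* Restrict to the range of $K$ and change coordinates so that $K=I$. The density is $\det(I+A)^{-1/2}\exp\big(\tfrac12\xi^\top(I-(I+A)^{-1})\xi\big)$. For $\|A\|\le r_0\le\frac12$, its first two derivatives in $A$ are bounded by $C(1+|\xi|^4)e^{r_0|\xi|^2}$. This function is in $L^{p'}$ if $r_0<1/(2p')$. Apply Taylor's formula at $A=0$. ∎

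**Definition 12 (Kurtosis of a layer).** For $h\sim\mathcal N(0,K)$ and $c\in\mathbb R^T$, put $g_c=\sum_tc_t\phi(h_t)$ and $\sigma(c)=\|g_c\|_2$. Let $\kappa(K)$ be the least $\kappa\ge1$ such that $\mathrm E[g_c^6]\le\kappa^2\sigma(c)^6$ for all $c$.

If $\phi\in\mathcal C^0$, the variables $g_c$ form a finite-dimensional subspace of $L^6$. So $\kappa(K)$ is finite for every $K$.

**Proposition 13 (Error of one component).** *Let $\phi\in\mathcal C^0$ and $\varepsilon>0$. Consider a component with $\ell\ge1$ hidden layers and any batch $z$, and put $\kappa=\max_{\mu\le\ell}\kappa(K^{(\mu)}(z))$. The total variation distance between the component and its NNGP on $z$ is at most*

$$C\kappa^{1+\varepsilon}\sum_{\mu=1}^{\ell}\frac1{H_\mu},$$

*where $C$ depends only on $\varepsilon$, $T$, $\ell$ and the output dimension.*

*Proof.* Given the earlier layers, the preactivation vectors $h_i\in\mathbb R^T$ of the neurons in layer $\mu$ are independent with law $\mathcal N(0,\hat K^{(\mu)})$. Here $\hat K^{(1)}=K^{(1)}$ and

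$$\hat K^{(\mu+1)}=v_b\mathbf 1\mathbf 1^\top+\frac{v_w}{H_\mu}\sum_{i=1}^{H_\mu}\phi(h_i)\phi(h_i)^\top.$$

Write $A_\mu=\hat K^{(\mu)}-K^{(\mu)}$ and $\|\cdot\|_{(\mu)}=\|\cdot\|_{K^{(\mu)}}$. Assume $\varepsilon\le\frac12$, put $p=1+\varepsilon$, and let $p'$ be the conjugate exponent. Take $r_0$ from Lemma 11, valid in all dimensions up to $T$ times the output dimension. Let $G_\mu$ be the event that $\|A_\nu\|_{(\nu)}\le r_0$ for all $1\le\nu\le\mu$, and put

$$a_\mu=\mathrm E\big[\|A_\mu\|_{(\mu)}^21_{G_{\mu-1}}\big],\qquad b_\mu=\big\|\mathrm E[A_\mu1_{G_\mu}]\big\|_{(\mu)}.$$

Then $a_1=b_1=0$.

Under $\mathcal N(0,K^{(\mu)})$, interpolation between the second and sixth moments gives $\mathrm E|g_c|^j\le\kappa^{j/2-1}\sigma(c)^j$ for $2\le j\le6$. Together with (1), this yields

$$\|g_c^2\|_p\le\kappa^\varepsilon\sigma(c)^2,\qquad\|g_c^4\|_p\le\kappa^{1+\varepsilon}\sigma(c)^4,\qquad v_w\sigma(c)^2\le c^\top K^{(\mu+1)}c. \tag{3}$$

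On $G_\mu$, Lemma 11 gives

$$A_{\mu+1}=\Psi'[A_\mu]+Q_\mu+S_\mu,\qquad S_\mu=\hat K^{(\mu+1)}-\Psi(\hat K^{(\mu)}).$$

Here $\Psi'[A]$ is the integral of $v_w\phi\phi^\top\lambda_A$ against $\mathcal N(0,K^{(\mu)})$, and $Q_\mu$ is the same integral with $\varrho_{A_\mu}$ in place of $\lambda_A$. The map $\Psi'$ is linear and deterministic. By Hölder's inequality and (3),

$$\|\Psi'[A]\|_{(\mu+1)}\le C\kappa^\varepsilon\|A\|_{(\mu)},\qquad\|Q_\mu\|_{(\mu+1)}\le C\kappa^\varepsilon\|A_\mu\|_{(\mu)}^2.$$

Given the earlier layers, $S_\mu$ is a centred average of $H_\mu$ independent matrices. On $G_\mu$ it vanishes on $\ker K^{(\mu+1)}$. Indeed, for $c$ in this kernel, $g_c=0$ almost surely under $\mathcal N(0,K^{(\mu)})$, and hence under $\mathcal N(0,\hat K^{(\mu)})$.

Choose a basis $(c^i)$ of the range of $K^{(\mu+1)}$ that is orthonormal for the form $K^{(\mu+1)}$. Then $\|S_\mu\|_{(\mu+1)}^2\le\sum_{i,j}\big((c^i)^\top S_\mu c^j\big)^2$. By Cauchy–Schwarz, Lemma 11 and (3), the conditional expectation of this sum is at most $C\kappa^{1+\varepsilon}/H_\mu$ on $G_\mu$. Therefore

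$$a_{\mu+1}\le C\kappa^{2\varepsilon}a_\mu+\frac{C\kappa^{1+\varepsilon}}{H_\mu},\qquad b_{\mu+1}\le C\kappa^\varepsilon(b_\mu+a_\mu)+\frac{a_{\mu+1}}{r_0}.$$

The last term accounts for replacing $G_\mu$ by $G_{\mu+1}$. By induction, $a_\mu+b_\mu\le C\kappa^{1+2\mu\varepsilon}\sum_\nu H_\nu^{-1}$.

Finally, the output is conditionally $\mathcal N(0,\hat K^{(\ell+1)}\otimes I)$. Apply Lemma 11 to this law on $G_{\ell+1}$ and take expectations, using the linearity of $\lambda$. The probabilities of any Borel set under the component and under its NNGP then differ by at most

$$\Pr(G_{\ell+1}^c)+C(b_{\ell+1}+a_{\ell+1}).$$

Markov's inequality gives $\Pr(G_{\ell+1}^c)\le r_0^{-2}\sum_\mu a_\mu$. Replacing $\varepsilon$ by $\varepsilon/(2\ell+2)$ finishes the proof. ∎

## Appendix B. The quantitative bottleneck NNGP theorem

The proof has three steps. Lemma 14 bounds $\Delta$ by the errors of the components, averaged over the bottleneck values of the *limiting* process. Lemma 16 bounds each of these errors by $\eta$ times negative powers of the distances between the bottleneck values. Lemma 17 shows that these negative powers are integrable. The last two steps both use Lemma 15, which says that an infinitely wide layer keeps distinct points apart.

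For ReLU, a pair of points at distance $r$ leads to a bound of about $\eta/r$, which just fails to be integrable in dimension one. We gain a small power of $r$ at the cost of a small power of the distance to a third point. This is why triples appear below.

### B.1 Notation

Put $N=T-1$. Let $\Delta_d(z)$ be the total variation distance between component $d$ and its NNGP on the batch $z$; it is zero if $D_d=0$. Except in Lemma 14 and the proof of part (a), we assume $v_b>0$. We call $\phi$ *non-polynomial* if it is not equal to a polynomial almost everywhere.

Every kernel in (1) satisfies $K\succeq v_b\mathbf 1\mathbf 1^\top$. For such a $K$, choose $\zeta_1,\dots,\zeta_T\in\mathbb R^T$ with $K_{st}=v_b+\zeta_s\cdot\zeta_t$. We may then write

$$g_c=g_c(b,w)=\sum_tc_t\,\phi(b+w\cdot\zeta_t),$$

with independent $b\sim\mathcal N(0,v_b)$ and $w\sim\mathcal N(0,I_T)$. With $\nu$ ranging over multi-indices, define

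$$W=1+|b|+|w|,\qquad d_{st}(K)=|\zeta_s-\zeta_t|,\qquad\mathfrak m(c)=\max_{|\nu|\le N}\Big|\sum_tc_t\zeta_t^\nu\Big|.$$

Note that $d_{st}(K)^2=K_{ss}+K_{tt}-2K_{st}$.

Put $R=2+\operatorname{tr}K$ in statements about a kernel, and $R=R(z)=2+\sum_t|z_t|^2$ in statements about a batch. **We write $U\lesssim V$ for $U\le CR^CV$.** Constants $C$ and $c_0>0$ may change between lines. They never depend on $K$, $z$, $c$ or the widths of the wide layers.

Polynomial growth gives $\operatorname{tr}K^{(\mu)}(z)\lesssim1$, so a bound for the kernel $K^{(\mu)}(z)$ is also a bound for the batch $z$. For the same reason, the limiting chain satisfies

$$\mathrm E\big[R(Z^{(d)})^j\mid Z^{(d-1)}=z\big]\lesssim1\quad\text{for every }j. \tag{4}$$

For a batch $z$, put $r_{st}=\min(1,|z_s-z_t|)$ and

$$\Pi(z)=\min_t\prod_{s\ne t}r_{st},\qquad J_{\beta,\omega}(z)=\sum_{(s,t,u)}r_{st}^{-\beta}\,r_{ut}^{-\omega}.$$

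The sum runs over the ordered triples for which $z_s,z_t,z_u$ are distinct.

### B.2 Main lemmas and theorem

**Lemma 14 (Replacing one component at a time).** *We have $\Delta\le\sum_d\mathrm E\,\Delta_d(Z^{(d-1)})$, with expectations taken under the bottleneck NNGP.*

*Proof.* Let $P_d$ be the law of $(Y^{(1)},\dots,Y^{(D)})$ when only the first $d$ components are replaced by their NNGPs. The Markov chains $P_{d-1}$ and $P_d$ differ only in their $d$-th transition. Their distance is therefore at most $\mathrm E\,\Delta_d(Z^{(d-1)})$. Sum over $d$. ∎

The next three lemmas are proved in Sections B.3–B.5.

**Lemma 15 (Separation).** *Let $\phi\in\mathcal C^0$ be non-polynomial.*

*(i) For $K\succeq v_b\mathbf 1\mathbf 1^\top$ and all $c$ and $t$, we have $\sigma(c)\gtrsim\mathfrak m(c)\gtrsim|c_t|\prod_{s\ne t}d_{st}(K)$.*

*(ii) For $\mu\ge1$, we have $d_{st}(K^{(\mu)}(z))\gtrsim|z_s-z_t|$.*

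*(iii) Let $\mu\ge2$, let $y\sim\mathcal N(0,K^{(\mu)}(z))$, and let $I$ be a set of indices not containing $t$. Then $\operatorname{Var}(y_t\mid y_s,\,s\in I)\gtrsim\prod_{s\in I}r_{st}^2$.*

**Lemma 16 (Error near a collision).**

*(i) If $\phi\in\mathcal C^N$, or if $\phi$ equals a polynomial almost everywhere, then $\Delta_d(z)\lesssim\eta$ for all $z$.*

*(ii) If $\phi\in\mathcal C^\alpha$ with $\alpha<N$, then for every $\varepsilon>0$ and all batches of distinct points, $\Delta_d(z)\lesssim\eta\,\Pi(z)^{-2(1+\varepsilon)(N-\alpha)/N}$.*

*(iii) If $\phi$ is piecewise smooth, then for every $\omega>0$ there is $\beta\in(0,1)$ such that $\Delta_d(z)\lesssim\eta\,(1+J_{\beta,\omega}(z))$ for all $z$.*

**Lemma 17 (Near-collisions are rare).** *Let $\phi\in\mathcal C^0$ be non-polynomial, and let $Z=Z^{(d)}$, $0\le d<D$, under the bottleneck NNGP. The following hold for every $j$.*

*(i) If the bottlenecks are linear and of width at least $B$, then $\mathrm E\big[R(Z)^j|Z_s-Z_t|^{-\beta}\big]<\infty$ for $s\ne t$ and $0<\beta<B$.*

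*(ii) If $\psi$ is piecewise linear and every component has a hidden layer, then $\mathrm E\big[R(Z)^jJ_{\beta,2^{-D}}(Z)\big]<\infty$ for $0<\beta<1$.*

**Proof of Theorem 3.** In each part we apply Lemma 14.

(a) Proposition 13 gives $\Delta_d(z)\to0$ for every $z$. Since $\Delta_d\le1$, dominated convergence applies.

(c) Combine Lemma 16(i) with (4). The same argument settles every part when $\phi$ is a polynomial almost everywhere, so assume from now on that $\phi$ is non-polynomial.

(b) Combine Lemma 16(iii) for $\omega=2^{-D}$ with (4) and Lemma 17(ii).

(d) By Lemma 17(i), the points $Z^{(d-1)}_t$ are almost surely distinct. Since $\Delta_d\le1$ and $q\le1$, Lemma 16(ii) gives

$$\Delta_d(z)\le\Delta_d(z)^q\lesssim\eta^q\,\Pi(z)^{-\beta/N},\qquad\beta=2q(1+\varepsilon)(N-\alpha). \tag{5}$$

If $q<\gamma$, then $\beta<B$ for small $\varepsilon$. Moreover $\Pi(z)^{-\beta/N}\le1+\sum_{s\ne t}|z_s-z_t|^{-\beta}$. Apply (4) and Lemma 17(i).

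(e) The first component contributes at most $C\eta$ by Proposition 13, and hence at most $C\eta^q$. If $q<N\gamma$, we can arrange $\beta/N<B$ in (5). By Lemma 15(iii), $Z^{(1)}$ is a non-degenerate Gaussian vector. For fixed $t$, use $z_t$ and the differences $z_s-z_t$ as linear coordinates. Each factor $r_{st}^{-\beta/N}$ is then a function of its own coordinate, integrable on the unit ball and equal to $1$ outside it. So $R^j\prod_{s\ne t}r_{st}^{-\beta/N}$ has finite expectation for every $j$. Summing over $t$ bounds the expectation of (5) by $C\eta^q$. ∎

### B.3 Establishing separation

Polynomial moments are known to govern kernel matrices at clustered points; see Barthelmé and Usevich (2021). The device of smoothing $\phi$ and differentiating in the weights comes from Leshno et al. (1993). We need bounds that hold for every configuration of points.

**Lemma 18 (Interpolation).** *Let $p_1,\dots,p_T$ lie in a compact interval $I$, and let $f\in C^N(I)$. Then*

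$$\Big|\sum_tc_tf(p_t)\Big|\le C\big(1+\max_t|p_t|\big)^N\|f\|_{C^N(I)}\max_{0\le k\le N}\Big|\sum_tc_tp_t^k\Big|.$$

*Proof.* The Newton polynomial $\sum_{j=0}^Nf[p_1,\dots,p_{j+1}]\prod_{i\le j}(x-p_i)$ agrees with $f$ at every $p_t$, repeated nodes included. Its $j$-th divided difference is at most $\|f^{(j)}\|_\infty/j!$ in absolute value. Replace $f$ by this polynomial and expand in monomials. ∎

**Proof of Lemma 15.** (i) None of the distributional derivatives $\phi^{(k)}$, $0\le k\le N$, is zero. A real vector space is not a finite union of proper subspaces, so some $\chi\in C_c^\infty(\mathbb R)$ has a nonzero pairing with all of them. The smooth function $f(p)=\int\phi(b+p)\chi(b)\,db$ then has $f^{(k)}(0)\ne0$ for $0\le k\le N$.

For a unit vector $e\in\mathbb R^T$, put $p_t=e\cdot\zeta_t/R\in[-1,1]$ and $m_k(e)=\sum_tc_tp_t^k$. For $y\in[0,1]$, put

$$u(y)=\sum_tc_tf(yp_t)=\int g_c(b,ye/R)\,\chi(b)\,db.$$

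Since $u^{(k)}(0)=f^{(k)}(0)m_k(e)$, we have $\|u\|_{C^N}\ge c_0\max_{k\le N}|m_k(e)|$. Lemma 18, applied to the functions $p\mapsto p^jf^{(j)}(yp)$, gives $\|u\|_{C^{N+1}}\le C\max_{k\le N}|m_k(e)|$.

The embedding $C^{N+1}[0,1]\subset C^N[0,1]$ is compact. So for every $\varepsilon>0$ there is $C_\varepsilon$, independent of $u$, with

$$\|u\|_{C^N}\le\varepsilon\|u\|_{C^{N+1}}+C_\varepsilon\Big(\int_0^1u(y)^2y^N\,dy\Big)^{1/2}.$$

Taking $\varepsilon$ small gives $\sum_{k\le N}m_k(e)^2\le C\int_0^1u^2y^N\,dy$. Integrate over $e$, using Cauchy–Schwarz and polar coordinates:

$$\sum_{k\le N}\int m_k(e)^2\,de\le CR^T\int_{|w|\le1/R}\int_{\operatorname{supp}\chi}g_c(b,w)^2\,db\,dw\lesssim\sigma(c)^2.$$

The last step holds because the density of $(b,w)$ is bounded below on this region.

Now $m_k$ is a homogeneous polynomial with coefficients $R^{-k}\binom k\nu\sum_tc_t\zeta_t^\nu$, $|\nu|=k$. The $L^2$ norm on the sphere is a norm on the finite-dimensional space of such polynomials. Hence $\mathfrak m(c)\lesssim\sigma(c)$.

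For the second inequality we may assume $\zeta_s\ne\zeta_t$ for all $s\ne t$. The polynomial $P(\zeta)=\prod_{s\ne t}(\zeta-\zeta_s)\cdot(\zeta_t-\zeta_s)/d_{st}$ has degree $N$ and coefficients $\lesssim1$. Thus $|c_t|\prod_{s\ne t}d_{st}=|\sum_sc_sP(\zeta_s)|\lesssim\mathfrak m(c)$.

(ii) We have $d_{st}(K^{(1)})=\sqrt{v_w}\,|z_s-z_t|$. Part (i), applied to the two indices $s,t$ with $c=(1,-1)$, gives $d_{st}(\Psi(K))\gtrsim d_{st}(K)$. Iterate.

(iii) The conditional variance is the minimum of $c^\top K^{(\mu)}c$ over vectors $c$ supported on $I\cup\{t\}$ with $c_t=1$. By (1), $c^\top K^{(\mu)}c\ge v_w\sigma(c)^2$, with $\sigma$ computed from $K^{(\mu-1)}$. Apply (i) to these indices, and then (ii). ∎

### B.4 Bounding the kurtosis

In the next two lemmas, $K\succeq v_b\mathbf 1\mathbf 1^\top$ and $|c|=1$.

**Lemma 19 (Hölder nonlinearities).** *Let $\phi\in\mathcal C^\alpha$ with $0\le\alpha\le N$. Put $\vartheta=\alpha/N$, or $\vartheta=1$ if $N=0$. Then $|g_c|\lesssim W^C\mathfrak m(c)^\vartheta$.*

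*Proof.* Polynomial growth gives $|g_c|\lesssim W^C$. This settles the cases $\alpha=0$ and $\mathfrak m(c)\ge1$; note that $\mathfrak m(c)=1$ if $N=0$.

Otherwise, fix a smooth compactly supported function with integral $1$ and vanishing moments of orders $1,\dots,N$. Let $\phi_r$ be the convolution of $\phi$ with this function rescaled to width $r\in(0,1]$. Taylor's formula gives

$$|\phi(x)-\phi_r(x)|\le C(1+|x|)^Cr^\alpha,\qquad|\phi_r^{(j)}(x)|\le C(1+|x|)^Cr^{\alpha-N}\quad(j\le N).$$

Apply Lemma 18 to $\phi_r(b+\cdot)$ with $p_t=w\cdot\zeta_t$. Since $|\sum_tc_tp_t^k|\le CW^N\mathfrak m(c)$ for $k\le N$, we obtain

$$|g_c|\lesssim W^C\big(r^\alpha+r^{\alpha-N}\mathfrak m(c)\big).$$

Take $r=\mathfrak m(c)^{1/N}$, or let $r\to0$ if $\mathfrak m(c)=0$. ∎

**Lemma 20 (Nonlinearities with breakpoints).** *Let $\phi$ be piecewise smooth but not $C^\infty$, and let $m\ge1$ be the lowest order of a derivative that has a jump. Suppose that the $\zeta_t$ are distinct.*

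*(i) We have $|g_c|\lesssim W^C\sigma(c)^{2m/(2m+1)}$.*

*(ii) If $|c_t|=\max_s|c_s|$ and $\delta=\min(1,\min_{s\ne t}d_{st})$, then $\sigma(c)\gtrsim\delta^{m+1/2}$.*

*Proof.* (i) Write $\sigma=\sigma(c)$, which is positive by Lemma 15(i). A smooth cutoff splits $\phi$ as $\phi_0+\phi_1$, where $\phi_0\in\mathcal C^N$, and $\phi_1$ has compact support and a Lipschitz $(m-1)$-th derivative. Split $g_c=g^0+g^1$ accordingly. Lemma 19 for $\phi_0$ and Lemma 15(i) for $\phi$ give $|g^0|\lesssim W^C\sigma$. Hence $\|g^1\|_2\lesssim\sigma$. Since $\sigma\lesssim1$, it remains to bound $g^1$.

Put $G_w(b)=g^1(b,w)$. For $w$ in the cube $[0,1/R]^T$, the support of $G_w$ lies in a fixed interval. Therefore

$$\int_{[0,1/R]^T}\|G_w\|_{L^2(\mathbb R)}^2\,dw\lesssim\sigma^2. \tag{6}$$

We use the Turán–Nazarov inequality (Nazarov, 1994). If $P(x)=\sum_{t=1}^Ta_te^{i\lambda_tx}$ with complex $a_t$ and real $\lambda_t$, and $E$ is a subset of positive measure of an interval $I$, then

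$$\sup_I|P|\le\big(C|I|/|E|\big)^{T-1}\sup_E|P|,$$

with an absolute constant $C$. The set $E=\{x\in[0,1]:|P(x)|^2\le2\int_0^1|P|^2\}$ has measure at least $\frac12$. So $|P(x)|^2\le C(1+|x|)^{2N}\int_0^1|P|^2$ for all real $x$, uniformly in the frequencies.

The Fourier transform of $G_w$ is $\hat\phi_1(\xi)\sum_tc_te^{i\xi w\cdot\zeta_t}$. Apply the last inequality in each coordinate of $Rw$ in turn, and integrate over $\xi$. Plancherel's identity and (6) give $\|G_w\|_{L^2(\mathbb R)}\lesssim(1+|w|)^C\sigma$ for every $w$.

On an interval of length $r$, the function $G_w$ is within $Cr^m$ of a polynomial of degree less than $m$. The supremum of such a polynomial on the interval is at most $Cr^{-1/2}$ times its $L^2$ norm there. Thus

$$\|G_w\|_\infty\le C\big(r^m+r^{-1/2}\|G_w\|_{L^2(\mathbb R)}\big).$$

Take $r=\sigma^{2/(2m+1)}$.

(ii) Let $\phi^{(m)}$ jump by $\iota\ne0$ at the point $a$. Fix $\tau\in(0,1)$ such that all other breakpoints are more than $3\tau$ away from $a$. For $|w|\le\tau/R$, the numbers $e_s=w\cdot(\zeta_s-\zeta_t)$ satisfy $|e_s|\le2\tau$. Put $r=\tau'\delta/R$, where $\tau'\in(0,\tau)$ is a small constant.

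For $s\ne t$, the slab $|e_s|\le r$ occupies a fraction at most $C\tau'/\tau$ of this ball. So for small $\tau'$, at least half of the ball satisfies $|e_s|>r$ for all $s\ne t$. Fix such a $w$, and put $b=a+rx-w\cdot\zeta_t$ with $x\in[-1,1]$. Only the $t$-th term of $g_c$ crosses a breakpoint. By Taylor's formula,

$$g_c(b,w)=P(x)+\frac{c_t\,\iota\,r^m}{m!}\max(x,0)^m+O(r^{m+1}),$$

where $P$ is a polynomial of degree at most $m$.

The function $\max(x,0)^m$ is at positive $L^2[-1,1]$ distance from these polynomials, and $|c_t|\ge T^{-1/2}$. For small $\tau'$ it follows that $\int g_c^2\,db\ge c_0r^{2m+1}$ over this range of $b$. All the points $(b,w)$ used lie in a fixed compact set. Integrating over $w$ gives $\sigma^2\ge c_0R^{-T}r^{2m+1}$. ∎

**Proof of Lemma 16.** We may assume $D_d\ge1$. If $\phi$ is a polynomial almost everywhere, then $g_c$ is almost surely a polynomial of bounded degree in $(b,w)$. Equivalence of norms bounds $\kappa$, and Proposition 13 gives $\Delta_d\le C\eta$. This implies all three statements, so let $\phi$ be non-polynomial.

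Suppose that $|g_c|\lesssim W^C\sigma(c)^\vartheta$ for all unit vectors $c$, where $\vartheta\in[0,1]$. For $\varepsilon\in(0,1)$, Hölder's inequality gives

$$\mathrm E[g_c^6]\le\big(\mathrm E[g_c^2]\big)^{1-\varepsilon}\big(\mathrm E|g_c|^{(4+2\varepsilon)/\varepsilon}\big)^\varepsilon\lesssim\sigma(c)^{6-(1-\vartheta)(4+2\varepsilon)}.$$

Hence $\kappa(K)\lesssim\max_{|c|=1}\sigma(c)^{-(1-\vartheta)(2+\varepsilon)}$, where the right side is read as $1$ if $\vartheta=1$. Write $\sigma_\mu$ for $\sigma$ computed from $K^{(\mu)}(z)$. Proposition 13 now gives, for every $\varepsilon>0$,

$$\Delta_d(z)\lesssim\eta\,\max_{\mu\le D_d}\,\max_{|c|=1}\,\sigma_\mu(c)^{-2(1-\vartheta)(1+\varepsilon)}. \tag{7}$$

(i) Lemmas 19 and 15(i) allow $\vartheta=1$.

(ii) The same lemmas allow $\vartheta=\alpha/N$. By Lemma 15(i) and (ii), $\sigma_\mu(c)\gtrsim\Pi(z)$ for unit $c$.

(iii) Deleting repeated points from $z$ does not change $\Delta_d(z)$ and does not increase $J_{\beta,\omega}(z)$. So assume that the points are distinct. If $\phi$ is $C^\infty$, use (i). If there are at most two points, use (i) again, since $\phi\in\mathcal C^1$.

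Otherwise Lemma 20(i) allows $1-\vartheta=1/(2m+1)\le\frac13$. Given a unit vector $c$, let $|c_t|$ be maximal. Let $z_s$ and $z_u$ be the nearest and second nearest points to $z_t$. Lemmas 20(ii) and 15 give

$$\sigma_\mu(c)\gtrsim r_{st}^{m+1/2}\qquad\text{and}\qquad\sigma_\mu(c)\gtrsim r_{st}\,r_{ut}^T.$$

Therefore, for every $\theta\in(0,1)$,

$$\sigma_\mu(c)^{2(1-\vartheta)}\gtrsim\max\big(r_{st},\ r_{st}^{2/3}r_{ut}^T\big)\ge r_{st}^{1-\theta/3}\,r_{ut}^{\theta T}.$$

Choose $\theta$ with $2\theta T\le\omega$. Then choose $\varepsilon\le1$ with $\beta=(1-\theta/3)(1+\varepsilon)<1$, and substitute in (7). ∎

### B.5 Controlling near-collisions

**Proof of Lemma 17.** Condition on $Z^{(d-1)}=z$, and write $Y=Y^{(d)}$ and $Z'=\psi(Y)$.

(i) The difference $Y_s-Y_t$ has law $\mathcal N(0,\tau^2I_{B_d})$, where $\tau\gtrsim|z_s-z_t|$ by Lemma 15(ii). Choose $p>1$ with $p\beta<B$. Hölder's inequality and (4) give

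$$\mathrm E\big[R(Z')^j|Z'_s-Z'_t|^{-\beta}\big]\lesssim|z_s-z_t|^{-\beta}.$$

This holds for every $j$, so it can be iterated down to the distinct inputs $x_s$ and $x_t$.

(ii) Write $r(x,y)=\min(1,|x-y|)$. Fix $\beta,\omega\in(0,1)$ and indices $s,t,u$. Let $E$ be the event that $Z'_s,Z'_t,Z'_u$ are distinct. It has probability zero unless $z_s,z_t,z_u$ are distinct. In that case we claim that

$$\mathrm E\big[1_E\;r(Z'_s,Z'_t)^{-\beta}\,r(Z'_u,Z'_t)^{-\omega}\big]\lesssim r_{st}^{-\beta}(r_{us}r_{ut})^{-\omega}. \tag{8}$$

Split the expectation according to the affine piece of $\psi$ that contains each coordinate of $Y_s$, $Y_t$ and $Y_u$. There are finitely many such patterns. For a fixed pattern, $Z'_i$ agrees with $X_i=\mathcal A_i(Y_i)$, where $\mathcal A_i$ is a fixed coordinatewise affine map. Call $i$ *frozen* if $\mathcal A_i$ is constant.

A pattern in which two frozen indices have the same value does not meet $E$. In every other pattern, the frozen values are a fixed positive distance apart. For these patterns we drop all indicators and bound $\mathrm E[r(X_s,X_t)^{-\beta}r(X_u,X_t)^{-\omega}]$.

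Suppose that $i$ is not frozen, $I$ is a set of other indices, and $y$ is a function of $(Y_k)_{k\in I}$. Some coordinate of $X_i$ is a nonconstant affine function of the corresponding coordinate of $Y_i$. It is conditionally Gaussian, and Lemma 15(iii) bounds its conditional variance from below. For $0<\lambda<1$ this gives

$$\mathrm E\big[r(X_i,y)^{-\lambda}\mid Y_k,\,k\in I\big]\lesssim\prod_{k\in I}r_{ik}^{-\lambda}. \tag{9}$$

It follows that for any two of the three indices, frozen or not,

$$\mathrm E\big[r(X_i,X_k)^{-\lambda}\big]\lesssim r_{ik}^{-\lambda}. \tag{10}$$

Four cases cover all patterns.

1. If $u$ is not frozen, apply (9) to $u$ with $I=\{s,t\}$, and then (10).
2. If $u$ and $t$ are frozen, the second factor is bounded. Apply (10) to the first.
3. If $u$ and $s$ are frozen, the triangle inequality shows that one of the two factors is always bounded. Their product is at most a constant times their sum. Apply (10) to each.
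4. If only $u$ is frozen, apply (9) to $s$ with $I=\{t\}$, and then (10).

This proves (8).

Now apply (8) with the exponents $p\beta$ and $p\omega$, for $p>1$ close to $1$, and use Hölder's inequality and (4). Sum over triples, using $(r_{us}r_{ut})^{-\omega}\le r_{us}^{-2\omega}+r_{ut}^{-2\omega}$. We obtain

$$\mathrm E\big[R(Z')^jJ_{\beta,\omega}(Z')\big]\lesssim J_{\beta,2\omega}(z).$$

Start from $\omega=2^{-D}$ and iterate. There are at most $D-1$ steps, so the second exponent stays below $1$. At the last step $z$ is the fixed batch of inputs. ∎

## Appendix C. Narrow bottlenecks can slow convergence

### C.1 Homogeneous nonlinearities

**Proof of Proposition 8.** We test against a cosine; compare the lower bounds without bottlenecks in Favaro et al. (2025) and Celli (2026).

Fix one input, and number all hidden layers consecutively, bottlenecks included. By positive homogeneity, the conditional variances of the preactivations satisfy $V_{j+1}=v_b+V_j\xi_j$ with independent $\xi_j$. With standard normal variables $g_i$, we have $\xi_j=v_wH_j^{-1}\sum_i\phi(g_i)^2$ for a wide layer and $\xi_j=v_w\sum_i\psi(g_i)^2$ for a bottleneck. In the bottleneck NNGP, each wide $\xi_j$ is replaced by its mean. An output coordinate $y$ with conditional variance $V$ satisfies $\mathrm E\cos y=\mathrm Ee^{-V/2}$.

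Replace the wide $\xi_j$ by their means one at a time. At each step $V=A+A'\xi_j$, where $A,A'\ge0$ are independent of $\xi_j$. By Jensen's inequality, the replacement cannot increase $\mathrm E[e^{-V/2}\mid A,A']$.

By the Markov and Paley–Zygmund inequalities, all the other $\xi_i$ lie in $[c_0,C]$ with probability bounded below, uniformly in the widths. On this event $A\le C$ and $c_0\le A'\le C$. The function $x\mapsto e^{-(A+A'x)/2}$ then exceeds its tangent at $\mathrm E\xi_j$ by at least $c_0\min\big(1,(x-\mathrm E\xi_j)^2\big)$.

The variance of $\xi_j$ is a positive constant times $1/H_j$, and its fourth central moment is at most $C/H_j^2$. The Paley–Zygmund inequality gives $\mathrm E\min\big(1,(\xi_j-\mathrm E\xi_j)^2\big)\ge c_0/H_j$. Each replacement therefore lowers $\mathrm E\cos y$ by at least $c_0/H_j$. Summing gives $2\Delta\ge c_0\eta$. ∎

### C.2 Sharpness of the exponents

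We place rapid oscillations of $\phi$ so far from the origin that a finite layer does not reach them. The infinite layer does reach them, and they allow it to tell apart points that nearly collide in the bottleneck.

**Proof of Proposition 9.**

*The nonlinearity.* Let $\chi$ be smooth, equal to $1$ on $[-2,2]$, and supported in $[-3,3]$. Put

$$\phi(x)=\sum_{k\ge1}a_k^\alpha\,\chi(x-\rho_k)\cos(x/a_k),\qquad H_k=\big\lfloor e^{(\rho_k-4)^2/2}\big\rfloor,$$

where $a_k\in(0,1)$ is defined by

$$a_k^{2\alpha}\,e^{-(\rho_k+1)^2/2}=(e^{\rho_k}a_k)^{2N}. \tag{11}$$

Take $\rho_1=10$. Then choose $\rho_k\ge\rho_{k-1}+7$ larger than the $C^N$ norm of the sum of the first $k-1$ terms.

The terms have disjoint supports, and the $j$-th derivative of the $k$-th term is at most $C_ja_k^{\alpha-j}$. So $\phi$ is bounded, continuous, non-polynomial and in $\mathcal C^\alpha$. From now on we drop the index $k$; constants do not depend on it. By (11),

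$$a=H^{-1/(2(N-\alpha))+o(1)}. \tag{12}$$

*The event.* In both cases the bottleneck values are collinear. That is, $z_t=z_1+p_te$ for a unit vector $e$ and real numbers $p_t$ with $p_1=0$. Define $n$ and $v\in\mathbb R^n$ as follows.

- In case (a), $n=B$ and $v=z_2-z_1$, so that $p_t=(t-1)|v|$.
- In case (b), $n=N$, $e=1$ and $v=(p_2,\dots,p_T)$.

In both cases $\max_t|p_t|$ is comparable to $|v|$. Under the bottleneck NNGP, $(z_1,v)$ is a non-degenerate Gaussian vector; in case (b) this follows from Lemma 15(iii).

Regard the output as a $T\times L$ matrix $Y$ with rows $Y_t$, and let

$$E=\Big\{\max_t|Y_t-Y_1|\le a,\quad\min_{|c|=1}|c^\top Y|\le a^N\Big\}.$$

*Probability under the bottleneck NNGP.* Condition on $z$, and let $K=K^{(2)}(z)$. By Lemma 15(ii), the first condition in $E$ gives

$$\Pr(E\mid z)\lesssim\min(1,a/|v|)^L. \tag{13}$$

Put $\delta=\min(1,\min_{s\ne t}|p_s-p_t|/a)$. We claim that

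$$c^\top Kc\gtrsim(e^\rho a\delta)^{2N}\qquad\text{for all unit }c. \tag{14}$$

We have $c^\top Kc\ge\mathrm E\big(\sum_tc_t\phi(b+w\cdot z_t)\big)^2$, with $b$ and $w\in\mathbb R^B$ standard normal. For $|w|\le1/R$ and $|b-\rho|\le1$,

$$\sum_tc_t\phi(b+w\cdot z_t)=a^\alpha\operatorname{Re}\big(e^{i(b+w\cdot z_1)/a}P(w\cdot e)\big),\qquad P(y)=\sum_tc_te^{iyp_t/a}.$$

The integral of the square over this range of $b$ is at least $a^{2\alpha}|P(w\cdot e)|^2/2$. Hence

$$c^\top Kc\gtrsim a^{2\alpha}e^{-(\rho+1)^2/2}\int_0^{1/(2R)}|P(y)|^2\,dy.$$

Choose $t$ with $|c_t|\ge T^{-1/2}$. For each $s\ne t$, apply to $P$ the operator

$$f\mapsto f(\cdot+\tau_s)-e^{i\tau_sp_s/a}f,\qquad\tau_s=\min\Big(\frac1{4TR},\ \frac a{|p_s-p_t|}\Big).$$

These operators remove every term except the $t$-th, and leave a function of constant modulus $\gtrsim\delta^N$. That function is also a sum of $2^N$ translates of $P$, by at most $1/(4R)$, with coefficients of modulus one. Taking its $L^2$ norm on $[0,1/(4R)]$ gives $\int_0^{1/(2R)}|P|^2\gtrsim\delta^{2N}$. With (11), this proves (14).

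Write $Y=K^{1/2}G$, where $G$ is a standard Gaussian $T\times L$ matrix. The smallest singular value of $G$ is at least $T^{-1/2}$ times the least distance from a row to the span of the other rows. Since $L\ge T$, it is at most $x$ with probability at most $Cx$. By (14),

$$\Pr(E\mid z)\lesssim\min\big(1,(e^\rho\delta)^{-N}\big)\le(e^\rho\delta)^{-1}.$$

Take the geometric mean of this bound and (13), and use $L/2\ge n+1$:

$$\Pr(E\mid z)\lesssim e^{-\rho/2}\,\delta^{-1/2}\min(1,a/|v|)^{n+1}.$$

The Gaussian density of $(z_1,v)$ absorbs the powers of $R$. After the substitution $v=av'$, the quantity $\delta$ depends only on $v'$, and the integrals of $\delta^{-1/2}$ over unit cubes are uniformly bounded. Therefore, under the bottleneck NNGP,

$$\Pr(E)\le Ca^ne^{-\rho/2}. \tag{15}$$

*Probability under the BNN.* We use a consequence of Anderson's (1955) inequality. A centred Gaussian vector with covariance at most $CI$ gives every symmetric convex set at least its probability under $\mathcal N(0,CI)$.

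The vector $(z_1,v)$ is centred Gaussian with bounded covariance. In case (b) this holds conditionally on the first wide layer, because $\phi$ is bounded. Hence the event

$$|z_1|\le1/\rho,\qquad\max_t|p_t|\le a/\rho$$

has probability at least $c_0a^n\rho^{-n-B}$. Fix such a $z$, and choose a unit vector $c$ with $\sum_tc_tp_t^j=0$ for $0\le j<N$.

The preactivations $b_i+w_i\cdot z_t$ of the last wide layer have variance at most $1+4/\rho^2$. The probability that one of them exceeds $\rho-3$ is at most $THe^{2-(\rho-3)^2/2}$, which tends to zero. On $(-\infty,\rho-3]$, the $C^N$ norm of $\phi$ is at most $\rho$. If no preactivation exceeds $\rho-3$, Taylor's formula therefore gives

$$|\phi(b_i+w_i\cdot z_t)-\phi(b_i+w_i\cdot z_1)|\le a|w_i|,\qquad\Big|\sum_tc_t\phi(b_i+w_i\cdot z_t)\Big|\le Ca^N|w_i|^N.$$

By Markov's inequality, for large $k$ there is probability at least $\frac12$ that these bounds hold and that $H^{-1}\sum_i(1+|w_i|)^{2N}\le C$.

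Condition on such a hidden layer. The output bias cancels from $(Y_t-Y_1)/a$ and from $c^\top Y/a^N$. These vectors are thus jointly centred Gaussian with bounded covariance, and they all have norm at most $1$ with probability at least $c_0$. Therefore, under the BNN,

$$\Pr(E)\ge c_0a^n\rho^{-n-B}. \tag{16}$$

Subtracting (15) from (16) and using (12), we obtain for large $k$

$$\Delta\ge c_0a^n\rho^{-n-B}=H^{-n/(2(N-\alpha))+o(1)}.$$

The exponent $n/(2(N-\alpha))$ equals $\gamma$ in case (a) and $(T-1)\gamma$ in case (b). ∎
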